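\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\Tg}{\Theta_{\mathrm g}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Resolvent Theory of Q-Learning with Linear Function Approximation:\\
Convergence Whenever the Regularization Path Is Well Posed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear Q-learning is known to converge when the joint spectral radius (JSR) of its policy modes is less than one. Regularization can enforce this condition, but it moves the fixed point. This paper shows that both the JSR condition and the bias disappear when the regularizer is centered at a heavy-tailed average of past iterates. The resulting single-loop algorithm converges globally to the exact projected Bellman fixed point whenever the projected Bellman equation is uniquely solvable for all rewards and all discount factors up to the given one. A second version converges whenever each greedy mode has ordinary spectral radius less than one. Both statements follow from one nonsingularity condition on individual modes, which is also necessary for the method. We prove finite-time error bounds for the sampled recursion. In terms of a condition number $\kappa\ge2$ and a resolvent constant $K$, the mean recursion uses $O(K\log\kappa)$ running averages and $\kappa^{O(K)}$ iterations. We show that the number of averages and the exponent are both optimal up to constant factors, the latter among all methods that move in the span of past Bellman residuals.
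\end{abstract}

\section{Introduction}
Q-learning~\cite{watkins} with linear function approximation (LFA) is designed to solve a projected Bellman equation, and it can diverge~\cite{baird}. Lee and Lim~\cite{leelim} represent its error as a switched linear system with one mode per policy. They prove convergence when the joint spectral radius (JSR) of these modes is less than one. They also show that the ridge term of regularized Q-learning~\cite{regq} shifts every mode and can bring the JSR below one, although the limit then solves a different equation. A large gap remains between the problems whose projected Bellman equation is well posed and those that a Q-learning recursion is known to solve.

We address this gap by changing the center of the ridge term. Let $\widehat g_k(\theta)$ be the usual sampled Q-learning direction. We study \emph{anchored Q-learning},
\begin{equation}\label{eq:alg}
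\begin{aligned}
\theta_{k+1}&=\theta_k+\alpha_k\Big[\widehat g_k(\theta_k)-\widehat M_k\sum_{j=1}^Jc_j(\theta_k-y_{j,k})\Big],\\
y_{j,k+1}&=y_{j,k}+\alpha_k\beta_j(\theta_k-y_{j,k}),\qquad j=1,\ldots,J .
\end{aligned}
\end{equation}
Here $\widehat M_k$ is either the identity or the outer product of the sampled feature vector. The anchors $y_j$ are exponential averages with geometrically spaced rates. Their weights $c_j$ decay slowly, so together they form an average with a truncated power-law tail. The algorithm keeps the hard maximum, stores $J+1$ vectors, and estimates no matrix.

Our main result is that this recursion can be tuned to converge globally to the \emph{unregularized} solution as soon as the regularized equation is uniquely solvable for every reward and every regularization weight $\eta\ge0$ (Theorems~\ref{thm:det} and~\ref{thm:iff}). For the second choice of $\widehat M_k$, this says that the projected Bellman equation is well posed at each discount factor up to $\gamma$. No stability is assumed. The modes may be unstable under switching, they may be unstable individually, and their convex hull may contain singular matrices. We obtain an $O(1/k)$ mean-square error for the sampled recursion (Theorem~\ref{thm:stoch}) and a schedule that needs no problem constants (Corollary~\ref{cor:free}). The constants are polynomial in a condition number, with an exponent proportional to a resolvent constant. Theorem~\ref{thm:lower} shows that such an exponent is unavoidable for methods of this kind.

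\section{Related Work}
Sufficient conditions for the convergence of linear Q-learning under a fixed sampling distribution include negative drift~\cite{melo,chen22}, diagonal dominance~\cite{limlee}, and the JSR condition~\cite{leelim}. Recent analyses of target updates apply the JSR to modified mode families~\cite{leetarget,leegeo}. All of these provide a Lyapunov function common to the modes. Lim and Lee~\cite[Remark~3.11]{limlee} point out that individual spectral radii do not supply the common norm needed in their fixed-point argument. Regularization and truncation give stability more generally, but they alter the equation~\cite{regq,zhang,chen23}. Optimistic behavior policies give bounded iterates without uniqueness of the solution~\cite{mehta}.

Greedy-GQ~\cite{maei} and Zap Q-learning~\cite{zap} use derivative information. The former seeks stationary points of a nonconvex objective. The latter maintains a matrix gain and converges asymptotically under a nondegeneracy assumption on generalized Jacobians. For a single policy, Perdomo et al.~\cite{perdomo} show that least-squares temporal-difference (TD) estimation needs only invertibility, whereas fitted iteration needs stability. To our knowledge, no earlier result gives global convergence of a semi-gradient control algorithm, with a rate, from invertibility conditions on individual greedy modes.

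The ingredients of~\eqref{eq:alg} have precedents. A single proximal anchor has been used in parameter space~\cite{asadi} and in function space~\cite{piche}, and memory on many time scales has been used for continual learning~\cite{kaplanis}. In optimization, related devices are recursive regularization~\cite{allenzhu} and interpolation for cohypomonotone problems~\cite{pethick}. In control, feedback from $\theta-y_j$ is a washout filter, whose local stabilizing effect and limitations are classical~\cite{washout}. For linear systems, power-law memory is known to shrink the unstable region to a sector~\cite{matignon}. Our Lemma~\ref{lem:resolvent} is an instance of the method of continuity~\cite[Section~5.2]{gt}, and similar homeomorphism criteria appear in~\cite{kojima}. Our Lyapunov function uses quasi-equilibria, as in singular perturbation theory~\cite{kokotovic}. The contribution is the global theorem for the nonlinear single-loop recursion, with a fixed ratio between time scales, together with its converse and the lower bounds.

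\section{Preliminaries}

\subsection{Notation}
For $M\succ0$, we write $\|x\|_M=(x^\top Mx)^{1/2}$ and use the same symbol for the induced matrix norm. The spectral radius of a single matrix is $\rho(\cdot)$. Logarithms are natural.

\subsection{Markov Decision Processes and the Projected Bellman Equation}
We use the model of~\cite{leelim}. A finite Markov decision process (MDP) has states $\calS$, actions $\calA$, transition matrix $P$, expected reward vector $R$, and discount factor $\gamma\in(0,1)$. The feature matrix $\Phi$ has full column rank $m$, and its rows satisfy $\|\phi(s,a)\|_2\le1$. The diagonal matrix $D$ contains a sampling distribution $d$ with full support. Put $\Sigma:=\Phi^\top D\Phi$ and $V_\theta(s):=\max_a\phi(s,a)^\top\theta$. The projected Bellman equation is
\[
g(\theta):=\Phi^\top D(R+\gamma PV_\theta-\Phi\theta)=0 .
\]
As the reward varies, $b:=\Phi^\top DR$ ranges over all of $\R^m$.

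For a deterministic policy $\pi$, let $\Pi^\pi$ be the matrix selecting the entries $(s,\pi(s))$. Let $\calC_\pi$ be the closed convex cone of parameters for which $\pi$ is greedy. Then
\[
g(\theta)=b+H_\pi\theta\quad(\theta\in\calC_\pi),\qquad
H_\pi:=-\Sigma+\gamma\Phi^\top DP\Pi^\pi\Phi .
\]
Let $\Tg$ be the set of policies whose cone has nonempty interior. These finitely many closed cones have dense union, so they cover $\R^m$. We call $H_\pi$, $\pi\in\Tg$, the \emph{greedy modes}. On $\calC_\pi$, deterministic linear Q-learning has linear part $I+\alpha H_\pi$, and projected Q-value iteration has linear part $I+\Sigma^{-1}H_\pi$.

\subsection{Well-Posed Regularization Paths}
Throughout, $M$ is either $I$ or $\Sigma$, so that $0\prec M\preceq I$. The regularized equation with weight $\eta\ge0$ is
\begin{equation}\label{eq:reg}
g(\theta)=\eta M\theta .
\end{equation}
For $M=I$, this is the equation of regularized Q-learning. For $M=\Sigma$, division by $1+\eta$ shows that it is the projected Bellman equation with discount factor $\gamma/(1+\eta)$ and reward $R/(1+\eta)$.

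\begin{assumption}\label{ass:path}
The matrix $\eta M-H_\pi$ is nonsingular for every $\eta\ge0$ and every $\pi\in\Tg$.
\end{assumption}

Equivalently, no matrix $B_\pi:=M^{-1}H_\pi$ with $\pi\in\Tg$ has an eigenvalue in $[0,\infty)$. Under Assumption~\ref{ass:path}, we fix $L,K\ge1$ and $\sigma,\lambda\in(0,1]$ such that
\begin{equation}\label{eq:const}
M\succeq\lambda I,\qquad \|B_\pi\|_M\le L,\qquad
\|(\eta I-B_\pi)^{-1}\|_M\le\frac{K}{\max\{\eta,\sigma\}}
\quad(\eta\ge0,\ \pi\in\Tg),
\end{equation}
and we set $\kappa:=L/\sigma$. Such constants exist, because the resolvent is continuous on $[0,2L]$ and has norm at most $2/\eta$ for $\eta\ge2L$.

The constant $K$ has a geometric meaning. Suppose that $\|B_\pi x\|_M\ge\sigma\|x\|_M$ and that the $M$-angle between $x$ and $B_\pi x$ is at least $\vartheta\in(0,\pi/2]$, for all $x\ne0$ and $\pi\in\Tg$. Then $\|\eta x-B_\pi x\|_M\ge\max\{\eta,\sigma\}\|x\|_M\sin\vartheta$, so $K=1/\sin\vartheta$ is admissible. Negative drift corresponds to $\vartheta=\pi/2$. Assumption~\ref{ass:path} allows any positive angle.

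\subsection{Anchored Q-Learning and Its Deterministic Version}
At each time, $(s_k,a_k)$ is drawn independently from $d$, followed by $s_k'\sim P(\cdot\mid s_k,a_k)$ and the reward $r_{k+1}=r(s_k,a_k,s_k')$. With $\phi_k:=\phi(s_k,a_k)$, the direction in~\eqref{eq:alg} is
\[
\widehat g_k(\theta):=\phi_k\big(r_{k+1}+\gamma V_\theta(s_k')-\phi_k^\top\theta\big).
\]
We take $\widehat M_k=I$ if $M=I$, and $\widehat M_k=\phi_k\phi_k^\top$ if $M=\Sigma$. One update costs $O(m(J+|\calA|))$ operations.

The weights are generated by
\begin{equation}\label{eq:weights}
\eta_0:=2L,\qquad
c_j:=\min\Big\{\eta_{j-1},\frac{\max\{\eta_{j-1},\sigma\}}{16K}\Big\},\qquad
\eta_j:=\eta_{j-1}-c_j,
\end{equation}
and $J$ is the first index with $\eta_J=0$. Thus $\eta_j=\sum_{i>j}c_i$. At most $\lceil16K\log(2\kappa)\rceil$ steps bring $\eta_j$ down to $\sigma$, and at most $\lceil16K\rceil$ more bring it to zero. Hence
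\begin{equation}\label{eq:J}
J\le16K\log(2e\kappa)+2,\qquad 4^J\le16\,(2e\kappa)^{23K}.
\end{equation}
The averaging rates are
\begin{equation}\label{eq:rates}
\beta_j:=\beta\,4^{-j},\qquad 0<\beta\le\lambda^{3/2}.
\end{equation}

Write $z=(\theta,y_1,\ldots,y_J)$, and let $\|z\|$ be the largest Euclidean norm of its blocks. The conditional mean of~\eqref{eq:alg} is the map $z^+=\bT_\alpha(z)$ given by
\begin{equation}\label{eq:mean}
\theta^+=\theta+\alpha\Big[g(\theta)-M\sum_{j=1}^Jc_j(\theta-y_j)\Big],\qquad
y_j^+=y_j+\alpha\beta_j(\theta-y_j).
\end{equation}
Its fixed points are exactly the points $z^\star=(\theta^\star,\ldots,\theta^\star)$ with $g(\theta^\star)=0$.

\section{Analysis of Deterministic Anchored Q-Learning}

\subsection{Resolvent Representation}
Stability of individual modes need not pass to their products. Resolvent bounds for individual modes, however, pass to the nonlinear map with no loss. Put $G:=M^{-1}g$.

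\begin{lemma}\label{lem:resolvent}
Under Assumption~\ref{ass:path}, $G$ is $L$-Lipschitz in $\|\cdot\|_M$. For every $\eta\ge0$, the map $F_\eta(\theta):=\eta\theta-G(\theta)$ is a bijection of $\R^m$, and its inverse $S_\eta$ satisfies
\begin{equation}\label{eq:S}
\|S_\eta(v)-S_\eta(v')\|_M\le\frac{K}{\max\{\eta,\sigma\}}\|v-v'\|_M .
\end{equation}
In particular, $\theta^\star:=S_0(0)$ is the unique projected Bellman fixed point.
\end{lemma}

\begin{proof}
Any segment splits into finitely many subsegments, each lying in one cone $\calC_\pi$ with $\pi\in\Tg$. Summing over them gives the Lipschitz bound for $G$.

Suppose that $F_\eta$ is bijective. The closed convex sets $F_\eta(\calC_\pi)$, $\pi\in\Tg$, then cover $\R^m$. On each of them, $S_\eta$ is affine with linear part $(\eta I-B_\pi)^{-1}$. The same splitting argument proves~\eqref{eq:S} for this $\eta$.

For $\eta>L$, the equation $F_\eta(\theta)=v$ reads $\theta=(v+G(\theta))/\eta$, and the contraction principle gives bijectivity. If $F_\eta$ is bijective and $\eta'\ge0$ satisfies $|\eta-\eta'|\le\sigma/(2K)$, then $F_{\eta'}(\theta)=v$ is equivalent to
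\[
\theta=S_\eta\big(v+(\eta-\eta')\theta\big).
\]
By~\eqref{eq:S}, the right side is a contraction, so $F_{\eta'}$ is bijective. Finitely many such steps reach any $\eta'\ge0$.
\end{proof}

For $j=0,\ldots,J$, define
\[
p_j=p_j(z):=S_{\eta_j}\Big(\sum_{i>j}c_iy_i\Big).
\]
This is the equilibrium value of $\theta$ when $y_{j+1},\ldots,y_J$ are held fixed and the first $j$ anchors are free. In particular, $p_J=\theta^\star$. The algorithm never computes these points. By~\eqref{eq:weights} and the monotonicity of $\eta_j$,
\begin{equation}\label{eq:small}
\frac{K\,c_i}{\max\{\eta_j,\sigma\}}\le\frac1{16}\qquad(0\le j<i\le J).
\end{equation}
Our Lyapunov function is
\[
W(z):=\max_{0\le j\le J}2^{-j}e_j,\qquad
e_0:=\|\theta-p_0\|_2,\qquad e_j:=\|y_j-p_j\|_M\quad(j\ge1).
\]

\begin{lemma}\label{lem:W}
Under Assumption~\ref{ass:path}, for $1\le j\le J$,
\begin{equation}\label{eq:ladder}
\|\theta-p_j\|_M\le\tfrac58\,2^jW(z),\qquad \|\theta-y_j\|_M\le2^{j+1}W(z).
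\end{equation}
Moreover, $W(z^\star)=0$, and for all $z,z'$,
\begin{equation}\label{eq:equiv}
\|z-z^\star\|\le\frac{3\cdot2^J}{\sqrt\lambda}W(z),\qquad
|W(z)-W(z')|\le\frac{2K}{\sqrt\lambda}\|z-z'\| .
\end{equation}
\end{lemma}

\begin{proof}
We use $\sqrt\lambda\|x\|_2\le\|x\|_M\le\|x\|_2$ throughout. Since $\eta_{j-1}=\eta_j+c_j$,
\[
F_{\eta_{j-1}}(p_j)=c_jp_j+\sum_{i>j}c_iy_i,\qquad
F_{\eta_{j-1}}(p_{j-1})=c_jy_j+\sum_{i>j}c_iy_i .
\]
Therefore~\eqref{eq:S} and~\eqref{eq:small} give $\|p_{j-1}-p_j\|_M\le e_j/16$. For $j\ge1$, it follows that
\[
\|\theta-p_j\|_M\le e_0+\frac1{16}\sum_{i=1}^je_i\le\Big(1+\frac{2^j}{8}\Big)W(z)\le\frac58\,2^jW(z).
\]
Adding $e_j$ proves the second inequality in~\eqref{eq:ladder}. Because $p_J=\theta^\star$, these two inequalities give the first bound in~\eqref{eq:equiv}.

Next, \eqref{eq:S} and $\sum_{i>j}c_i=\eta_j$ give $\|p_j(z)-p_j(z')\|_M\le K\|z-z'\|$. Each $e_j$ is therefore Lipschitz with constant at most $1+K/\sqrt\lambda$, which proves the second bound. Finally, $p_j(z^\star)=S_{\eta_j}(\eta_j\theta^\star)=\theta^\star$, so $W(z^\star)=0$.
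\end{proof}

\subsection{Global Convergence}
Each anchor is pulled toward its own point $p_j$, which only the slower anchors can move. Their errors may be larger by a factor of two per level, but their rates are smaller by a factor of four per level. Their total effect is therefore a convergent geometric series.

\begin{theorem}\label{thm:det}
Let Assumption~\ref{ass:path} hold, choose the parameters by~\eqref{eq:weights} and~\eqref{eq:rates}, and put $\mu:=\beta\,4^{-J-1}$. For every reward, every $0<\alpha\le1/(9L)$, and every $z$,
\begin{equation}\label{eq:drift}
W(\bT_\alpha(z))\le(1-\mu\alpha)W(z).
\end{equation}
Consequently, the iterates $z_{k+1}=\bT_\alpha(z_k)$ satisfy
\[
\|z_k-z^\star\|\le\frac{6K\,2^J}{\lambda}(1-\mu\alpha)^k\|z_0-z^\star\| .
\]
\end{theorem}

\begin{proof}
Write $W=W(z)$, and mark quantities evaluated at $\bT_\alpha(z)$ by a plus sign. By~\eqref{eq:S}, \eqref{eq:small}, and~\eqref{eq:ladder}, for $0\le j\le J$,
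\begin{equation}\label{eq:move}
\|p_j^+-p_j\|_M\le\frac1{16}\sum_{i>j}\alpha\beta\,4^{-i}\,2^{i+1}W\le\frac{\alpha\beta}{8}\,2^{-j}W .
\end{equation}

First let $j\ge1$. We have $\alpha\beta_j\le1$ and
\[
y_j^+-p_j=(1-\alpha\beta_j)(y_j-p_j)+\alpha\beta_j(\theta-p_j).
\]
Using $\beta2^{-j}=\beta_j2^j$ in~\eqref{eq:move}, we obtain
\[
e_j^+\le\Big(1-\alpha\beta_j+\frac58\alpha\beta_j+\frac18\alpha\beta_j\Big)2^jW
=\Big(1-\frac{\alpha\beta_j}4\Big)2^jW\le(1-\mu\alpha)2^jW .
\]

For $j=0$, put $x:=\theta-p_0$ and $v:=G(\theta)-G(p_0)-2Lx$. The definition of $p_0$ gives $G(p_0)=\sum_ic_i(p_0-y_i)$, so $\theta^+-p_0=x+\alpha Mv$. Lemma~\ref{lem:resolvent} and $M\preceq I$ yield
\[
x^\top Mv\le-L\|x\|_M^2,\qquad \|Mv\|_2\le\|v\|_M\le3L\|x\|_M .
\]
Since $9\alpha L\le1$ and $L\ge1$,
\[
\|\theta^+-p_0\|_2^2\le\|x\|_2^2-(2\alpha L-9\alpha^2L^2)\|x\|_M^2\le(1-\alpha\lambda)\|x\|_2^2 .
\]
By~\eqref{eq:move} and $\beta\le\lambda^{3/2}$, we also have $\|p_0^+-p_0\|_2\le\alpha\lambda W/8$. Hence
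\[
e_0^+\le\Big(1-\frac{\alpha\lambda}2+\frac{\alpha\lambda}8\Big)W\le(1-\mu\alpha)W .
\]
This proves~\eqref{eq:drift}. Iterating it and applying~\eqref{eq:equiv} completes the proof.
\end{proof}

With the largest admissible $\alpha$ and $\beta$, the relative error reaches $\varepsilon\in(0,1)$ within
\begin{equation}\label{eq:complexity}
\lambda^{-3/2}(2\kappa)^{O(K)}\log\frac{2}{\lambda\varepsilon}
\end{equation}
iterations. Dividing $g$ and $M$ by $\|M\|_2$ leaves $B_\pi$ unchanged and only rescales $\alpha$ and $\beta$. Thus $\lambda$ in~\eqref{eq:complexity} may be taken to be the reciprocal condition number of $M$.

\subsection{A Necessary and Sufficient Condition}
Assumption~\ref{ass:path} characterizes both the solvability of the equations and the convergence of the method.

\begin{theorem}\label{thm:iff}
Fix $P,\Phi,D,\gamma$, and $M\in\{I,\Sigma\}$. The following are equivalent.
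\begin{enumerate}[(i)]
\item Equation~\eqref{eq:reg} has exactly one solution for every $\eta\ge0$ and every reward.
\item Assumption~\ref{ass:path} holds.
\item For arbitrarily large $\eta_0$, there are positive weights $c_1,\ldots,c_J$ with sum $\eta_0$ and the following property. For every sufficiently small $\beta>0$, there is $\alpha>0$ such that~\eqref{eq:mean}, with $\beta_j=\beta4^{-j}$, has a globally asymptotically stable fixed point for every reward.
\end{enumerate}
If $M=I$, they are also equivalent to the existence of a single choice of positive $c_j,\beta,\alpha$ that gives global asymptotic stability for every reward.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:resolvent} gives (ii)$\Rightarrow$(i). Theorem~\ref{thm:det} gives (ii)$\Rightarrow$(iii), because $L$ may be enlarged freely.

Suppose that (ii) fails, so that $\eta M-H_\pi$ is singular for some $\eta\ge0$ and $\pi\in\Tg$. Fix $\bar\theta$ in the interior of $\calC_\pi$. With $b=(\eta M-H_\pi)\bar\theta$, equation~\eqref{eq:reg} has a segment of solutions. Hence (i) fails.

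Now take $b=-H_\pi\bar\theta$. Then $\bar z=(\bar\theta,\ldots,\bar\theta)$ is a fixed point, and $\bT_\alpha$ is affine near it. It suffices to show that $\bar z$ is not asymptotically stable. If $\eta=0$, it is not an isolated fixed point. If $\eta>0$, define
\[
\psi(\zeta):=\sum_{j=1}^Jc_j\frac{4^j\zeta}{1+4^j\zeta},\qquad
\Delta_\beta(\zeta):=\det\big(\beta\zeta I+\psi(\zeta)M-H_\pi\big).
\]
Suppose that $\Delta_\beta(\zeta)=0$ with $\operatorname{Re}\zeta>0$, and let $x$ be a corresponding null vector. The vector with blocks $x$ and $x/(1+4^j\zeta)$ is an eigenvector of the linear part of $\bT_\alpha$. Its eigenvalue is $1+\alpha\beta\zeta$, which has modulus greater than one for every $\alpha>0$.

It remains to find such a zero. On $(0,\infty)$, the function $\psi$ increases from $0$ to $\eta_0$. If $\eta_0>\eta$, then $\psi(\zeta_0)=\eta$ for some $\zeta_0>0$, and $\Delta_0(\zeta_0)=0$. The holomorphic function $\Delta_0$ is a nonzero polynomial in the nonconstant function $\psi$, so this zero is isolated. By Rouch\'e's theorem, $\Delta_\beta$ has a zero with positive real part for all small $\beta$. Hence (iii) fails. If $M=I$, the equation $\beta\zeta+\psi(\zeta)=\eta$ has a positive root for all positive parameters, which proves the last assertion.
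\end{proof}

In particular, the ordinary spectral radius can replace the JSR.

\begin{corollary}\label{cor:spec}
The conclusions of Theorem~\ref{thm:det} hold in each of the following cases.
\begin{enumerate}[(i)]
\item $M=I$, and for each $\pi\in\Tg$ there is $\alpha'>0$ with $\rho(I+\alpha' H_\pi)<1$.
\item $M=\Sigma$, and $\rho(I+\Sigma^{-1}H_\pi)<1$ for each $\pi\in\Tg$.
\item $M=\Sigma$, and the projected Bellman equation has exactly one solution for every reward and every discount factor in $(0,\gamma]$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first two cases, an eigenvalue of $B_\pi$ in $[0,\infty)$ would make the spectral radius at least one. The third case is Theorem~\ref{thm:iff}(i), by the observation after~\eqref{eq:reg}.
\end{proof}

Case~(i) includes the JSR condition of~\cite{leelim}. It also includes every problem on which the fixed points of deterministic linear Q-learning are locally asymptotically stable for all rewards. Case~(iii) says that, as $\gamma$ increases from zero, anchored Q-learning can be made to converge until the equation itself first becomes ill posed. If the optimal Q-function is $\Phi\theta^\circ$, then $g(\theta^\circ)=0$, so the limit is the optimal Q-function.

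The following examples show three ways in which the result goes past the JSR condition. By Lemma~\ref{lem:real} in the appendix, each is realized by a finite MDP with $\Sigma=\lambda I$, for any prescribed $\gamma$. We take $M=\Sigma$ and describe $G$ at zero reward.

\begin{example}[Instability caused by switching]
Carmona et al.~\cite{carmona} construct a continuous vector field on $\R^3$ that is linear on each of two half-spaces, has two Hurwitz matrices, and has an unstable origin. Such a field has the form $B\theta+u\max\{0,v^\top\theta\}$, and we take it as $G$. The mean TD flow is then stable for each greedy policy, while the mean flow of Q-learning is unstable. Anchored Q-learning converges globally for every reward.
\end{example}

\begin{example}[Unstable modes]
Take one action, and let $G$ be the rotation of $\R^2$ by an angle $\vartheta\in(0,\pi/2)$. Deterministic linear Q-learning diverges from every nonzero point for every step-size, and so does projected Q-value iteration. Theorem~\ref{thm:det} applies with $L=\sigma=1$ and $K=1/\sin\vartheta$.
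\end{example}

\begin{example}[A singular matrix in the convex hull]
Let
\[
G(x,y)=-\big(x+\big|y+|x|\big|,\ y+|x|\big).
\]
Three actions suffice, since $|y+|x||=2\max\{0,y+x,y-x\}-y-|x|$. The matrices $B_\pi$, $\pi\in\Tg$, are
\[
-\begin{bmatrix}1+st&t\\ s&1\end{bmatrix},\qquad s,t\in\{-1,1\}.
\]
Each has determinant one and negative trace, so Assumption~\ref{ass:path} holds. The two matrices with $st=-1$ have a singular average. The linear part of~\eqref{eq:mean} is affine in the mode, and it has eigenvalue one at a singular mode. Taking convex hulls does not change the JSR~\cite{jungers}. Therefore the mode family of the \emph{anchored} recursion has JSR at least one for all parameter values, even when only greedy policies are counted. Theorem~\ref{thm:det} thus cannot be obtained by applying a JSR certificate to the enlarged system.
\end{example}

\section{Finite-Time Error Analysis of Anchored Q-Learning}
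We return to the sampled recursion~\eqref{eq:alg}, with deterministic initial values $y_{j,0}=\theta_0$. No projection or boundedness assumption is used.

\subsection{Finite-Time Error Bound}
The function $W$ is not smooth, so the martingale noise does not cancel in its expected increment. We first subtract a filtered copy of the noise, adapting the reference filter of~\cite{leelim}. Set
\[
\nu^2:=\E\|\widehat g_0(\theta^\star)\|_2^2,\qquad
C:=3\cdot10^6\,K^2L^4\,64^J\lambda^{-5}.
\]
By~\eqref{eq:J}, $C\le\lambda^{-5}(2\kappa)^{O(K)}$.

\begin{theorem}\label{thm:stoch}
Let Assumption~\ref{ass:path} hold, and use~\eqref{eq:weights} and~\eqref{eq:rates} with $\beta=\lambda^{3/2}$.
\begin{enumerate}[(i)]
\item For a constant step-size $0<\alpha\le1/C$ and all $k\ge0$,
\[
\E\|\theta_k-\theta^\star\|_2^2\le C\Big(1-\frac\alpha C\Big)^k\|\theta_0-\theta^\star\|_2^2+C\alpha\nu^2 .
\]
\item For $\alpha_k=2C/(k+2C^2)$ and all $k\ge0$,
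\[
\E\|\theta_k-\theta^\star\|_2^2\le\frac{2C^3\big(\|\theta_0-\theta^\star\|_2^2+\nu^2\big)}{k+2C^2}.
\]
\item For deterministic positive step-sizes with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$, we have $\theta_k\to\theta^\star$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\calF_k$ be generated by the first $k$ samples. Let $w_k$ be the bracket in~\eqref{eq:alg} minus its conditional mean. The map $\widehat g_k$ is $2$-Lipschitz, $\|\widehat M_k\|_2\le1$, and $\sum_jc_j=2L$. The bracket therefore has norm at most $\|\widehat g_k(\theta^\star)\|_2+6L\|z_k-z^\star\|$, and
\begin{equation}\label{eq:noise}
\E[w_k\mid\calF_k]=0,\qquad
\E[\|w_k\|_2^2\mid\calF_k]\le2\nu^2+72L^2\|z_k-z^\star\|^2 .
\end{equation}
Define
\[
\xi_0:=0,\qquad \xi_{k+1}:=(1-\alpha_k)\xi_k+\alpha_kw_k,\qquad
\tilde z_k:=(\theta_k-\xi_k,y_{1,k},\ldots,y_{J,k}).
\]
The noise $w_k$ cancels in $\tilde z_{k+1}$. More precisely, the blocks of $\tilde z_{k+1}-\bT_{\alpha_k}(\tilde z_k)$ are
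\[
\alpha_k\big[g(\theta_k)-g(\theta_k-\xi_k)-2LM\xi_k+\xi_k\big]
\qquad\text{and}\qquad \alpha_k\beta_j\xi_k .
\]
By Lemma~\ref{lem:resolvent} and $M\preceq I$, the map $g$ is $L$-Lipschitz in the Euclidean norm. Each block thus has norm at most $4L\alpha_k\|\xi_k\|_2$.

Suppose that $\alpha_k\le1/C$, and write $W_k:=W(\tilde z_k)$. By~\eqref{eq:drift} and~\eqref{eq:equiv},
\[
W_{k+1}\le(1-\mu\alpha_k)W_k+\alpha_k\frac{8KL}{\sqrt\lambda}\|\xi_k\|_2 .
\]
Put $\Lambda:=128K^2L^2/(\lambda\mu)$. Convexity of the square and the martingale property give
\begin{align*}
W_{k+1}^2&\le(1-\mu\alpha_k)W_k^2+\tfrac12\alpha_k\Lambda\|\xi_k\|_2^2,\\
\E[\|\xi_{k+1}\|_2^2\mid\calF_k]&\le(1-\alpha_k)\|\xi_k\|_2^2+\alpha_k^2\,\E[\|w_k\|_2^2\mid\calF_k].
\end{align*}
Let $U_k:=W_k^2+\Lambda\|\xi_k\|_2^2$ and $\Gamma:=10\cdot4^J/\lambda$. By~\eqref{eq:equiv} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:U}
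\|z_k-z^\star\|^2\le\Gamma U_k,\qquad U_0\le\frac{4K^2}\lambda\|\theta_0-\theta^\star\|_2^2 .
\end{equation}
Since $\mu\le1/2$, these inequalities and~\eqref{eq:noise} imply
\[
\E[U_{k+1}\mid\calF_k]\le\big(1-\mu\alpha_k+72\Lambda L^2\Gamma\alpha_k^2\big)U_k+2\Lambda\nu^2\alpha_k^2 .
\]
Substituting the definitions shows that $C\ge144\Lambda L^2\Gamma/\mu$. Hence
\begin{equation}\label{eq:super}
\E[U_{k+1}\mid\calF_k]\le\Big(1-\frac{\mu\alpha_k}2\Big)U_k+2\Lambda\nu^2\alpha_k^2 .
\end{equation}
The same lower bound shows that $C$ dominates $2/\mu$, $4\Gamma K^2/\lambda$, $4\Gamma\Lambda/\mu$, and $8\Gamma\Lambda$.

For a constant step-size, iteration gives $\E U_k\le(1-\mu\alpha/2)^kU_0+4\Lambda\nu^2\alpha/\mu$. Together with~\eqref{eq:U}, this proves~(i).

For~(ii), write $n=k+2C^2$. Then~\eqref{eq:super} gives $\E U_{k+1}\le(1-2/n)\E U_k+8\Lambda C^2\nu^2/n^2$. Since $(n-1)/n^2\le1/(n+1)$, induction yields
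\[
\E U_k\le\frac{\max\{2C^2U_0,\ 8\Lambda C^2\nu^2\}}{n}.
\]
Now apply~\eqref{eq:U}.

For~(iii), inequality~\eqref{eq:super} holds for all large $k$. From then on, $U_k+2\Lambda\nu^2\sum_{i\ge k}\alpha_i^2$ is a nonnegative supermartingale, so $U_k$ converges almost surely. Summing the expectations in~\eqref{eq:super} gives $\sum_k\alpha_kU_k<\infty$ almost surely. The limit is therefore zero.
\end{proof}

\subsection{Analysis Without Known Constants}
The parameters above depend on bounds for the problem. One schedule can serve all problems if the number of anchors is allowed to grow.

\begin{corollary}\label{cor:free}
There is a deterministic schedule of parameters and anchor resets, independent of the MDP and the features, such that $\E\|\theta_k-\theta^\star\|_2^2\to0$ for every initial parameter and every problem satisfying Assumption~\ref{ass:path}.
\end{corollary}

\begin{proof}
In stage $n\ge1$, use the values $(L,K,\sigma,\lambda)=(n,n,1/n,1/n)$, and let $C_n$ be the resulting constant $C$. At the start of the stage, set all anchors equal to the current parameter. Use the constant step-size $h_n:=2^{-n}/(C_nC_{n+1})$ for $\lceil(C_n/h_n)\log(1/h_n)\rceil$ updates.

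Let $E_n$ be the mean-square error at the start of stage $n$, which is finite. For all large $n$, the chosen values satisfy~\eqref{eq:const}. Applying Theorem~\ref{thm:stoch}(i) conditionally on the past gives
\[
C_{n+1}E_{n+1}\le2^{-n}(E_n+\nu^2).
\]
Thus $E_n$ is bounded and $C_nE_n\to0$. Throughout stage $n$, the mean-square error is at most $C_nE_n+C_nh_n\nu^2$, which tends to zero.
\end{proof}

\section{Lower Bounds}
A \emph{residual-span method} starts at $\theta_0=0$ and produces points with
\[
\theta_{t+1}\in\operatorname{span}\{g(\theta_0),\ldots,g(\theta_t)\}.
\]
The coefficients may depend on the problem and on the history. When $\Sigma$ is a multiple of $I$, this class contains deterministic Q-learning with arbitrary scalar step-sizes, momentum, or Anderson acceleration. It also contains projected Q-value iteration and~\eqref{eq:mean}. The first part of the proof below uses the standard reduction from Krylov methods to polynomial approximation~\cite{driscoll}.

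\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,1)$, $K\ge2$, and $\kappa\ge2$. Consider one-action problems in which $M=\Sigma$ is a multiple of $I$ and~\eqref{eq:const} holds with $L=1$, $\sigma=1/\kappa$, and this $K$.
\begin{enumerate}[(i)]
\item For every integer $1\le k<\kappa^{2K/3}/64$, there is such a problem on which every residual-span method satisfies $\|\theta_k-\theta^\star\|_2\ge\frac12\|\theta^\star\|_2>0$.
\item Suppose that one choice of positive $\alpha$, $c_1,\ldots,c_J$, and $\beta_1,\ldots,\beta_J$ makes~\eqref{eq:mean} asymptotically stable on all such problems with $m=2$. Then $J\ge\frac15K\log\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\vartheta:=\arcsin(1/K)$ and
\[
\Omega:=\{\zeta\in\C:\ \sigma\le|\zeta|\le1,\ |\arg\zeta|\ge\vartheta\}.
\]
For $\zeta\in\Omega$ and $\eta\ge0$, we have $|\eta-\zeta|\ge\max\{\eta,\sigma\}/K$. Hence any diagonal map $B$ on $\C^n\cong\R^{2n}$ with entries in $\Omega$ satisfies the required bounds. Lemma~\ref{lem:real} realizes $g(\theta)=\lambda B(\theta-\theta^\star)$ with $\Sigma=\lambda I$, for any $\theta^\star$.

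(i) We claim that every polynomial $p$ of degree at most $k$ with $p(0)=1$ satisfies $\max_\Omega|p|>1/2$. Suppose otherwise. The subharmonic function $u:=\log(2|p|)$ is then nonpositive on $\Omega$, which contains $[-1,-1/2]$.

Bernstein's ellipse inequality states that a polynomial $f$ of degree at most $k$ satisfies $|f(w)|\le|w+\sqrt{w^2-1}|^k\max_{[-1,1]}|f|$, where the root is chosen to give modulus at least one. With $w=4\zeta+3$, it yields $u\le k\log15$ on the unit disc.

Let $u_0:=\max_{|\zeta|=\sigma}u$, so that $u_0\ge u(0)=\log2$. Let $q:=\pi/(3\vartheta)\ge2K/3$. On the region $\sigma\le|\zeta|\le1$, $|\arg\zeta|\le\vartheta$, we have $\cos(q\arg\zeta)\ge1/2$. The harmonic function
\[
2\cos(q\arg\zeta)\Big[u_0\big(\sigma/|\zeta|\big)^q+k(\log15)|\zeta|^q\Big]
\]
therefore dominates $u$ on the boundary of this region, and hence inside it. Put $t:=4^{1/q}\sigma$, which is less than one because $\kappa^q>64$. The part of the circle $|\zeta|=t$ outside the region lies in $\Omega$. The maximum principle on the disc of radius $t$ now gives
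\[
u_0\le\max_{|\zeta|=t}u\le\frac{u_0}2+8k(\log15)\kappa^{-q}.
\]
Thus $\log2\le16k(\log15)\kappa^{-q}<\frac14\log15$, a contradiction. This proves the claim.

The integral $\int|p|^2d\tau$ is convex in the real polynomial $p$ and linear in the probability measure $\tau$ on the compact set $\Omega$. By the minimax theorem, a single $\tau$ makes it at least $1/4$ for all real $p$ of degree at most $k$ with $p(0)=1$. Only finitely many moments of $\tau$ matter. By Carath\'eodory's theorem, we may take $\tau$ to have finitely many atoms $\zeta_i$, with masses $\tau_i$.

Choose $B=\operatorname{diag}(\zeta_i)$ and $\theta^\star=(\sqrt{\tau_i})_i$, so that $\|\theta^\star\|_2=1$. By induction, a residual-span method has $\theta^\star-\theta_k=p(B)\theta^\star$ for one of these polynomials. Hence $\|\theta_k-\theta^\star\|_2^2=\int|p|^2d\tau\ge1/4$.

(ii) By Lemma~\ref{lem:real}, one value of $\lambda$ serves for all the maps $B=\zeta\in\Omega$ on $\C\cong\R^2$. For $\omega>0$, define
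\[
Z(\omega):=\frac{\mathrm i\omega}\lambda+\sum_{j=1}^J(X_j+\mathrm iY_j),\qquad
X_j:=\frac{c_j\omega^2}{\omega^2+\beta_j^2},\qquad
Y_j:=\frac{c_j\omega\beta_j}{\omega^2+\beta_j^2}.
\]
If $Z(\omega)\in\Omega$, the problem with $B=Z(\omega)$ and $\theta^\star=0$ has the unbounded trajectory $\theta_k=(1+\mathrm i\alpha\omega)^k$, $y_{j,k}=\beta_j\theta_k/(\beta_j+\mathrm i\omega)$. The curve $Z$ must therefore avoid $\Omega$.

This curve runs from $0$ to $\infty$. There is thus an interval $[\omega_1,\omega_2]$ on which $\sigma\le|Z|\le1$, with $|Z(\omega_1)|=\sigma$ and $|Z(\omega_2)|=1$. On this interval, $0<\arg Z<\vartheta$. Writing $X:=\sum_jX_j$, we have $Y_j\le X\tan\vartheta$ there, and so
\[
\log(\kappa\cos\vartheta)\le\int_{\omega_1}^{\omega_2}\frac{X'}{X}\,d\omega
\le\tan\vartheta\sum_{j=1}^J\int_0^\infty\frac{X_j'}{Y_j}\,d\omega
=\pi J\tan\vartheta .
\]
The last equality uses $X_j'/Y_j=2\beta_j/(\omega^2+\beta_j^2)$. For $K,\kappa\ge2$, we have $\log(\kappa\cos\vartheta)\ge\frac34\log\kappa$ and $\tan\vartheta\le2/(\sqrt3K)$. These inequalities give $J\ge\frac15K\log\kappa$.
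\end{proof}

On these problems $M$ has condition number one. Therefore~\eqref{eq:J} and~\eqref{eq:complexity} match Theorem~\ref{thm:lower}, up to constant factors in $J$ and in the exponent. The lower bounds use one action, whereas the upper bounds allow any number. In this worst-case sense, the Bellman maximum changes the exponent by at most a constant factor. The dimension in part~(i) grows with $k$, so that part concerns dimension-free bounds. It does not restrict methods that estimate or transpose the mode matrices.

\section{Conclusion}
Centering the regularizer at a heavy-tailed average of past iterates lets linear Q-learning reach the exact projected Bellman fixed point whenever the regularization path is well posed. The certificate involves no products and no convex combinations of modes. It is necessary for the method in the sense of Theorem~\ref{thm:iff}, and it yields finite-time bounds under independent sampling.

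These guarantees concern the anchored recursion; the examples show that they fail for unmodified Q-learning. The numerical constants have not been optimized, and Markovian sampling is not treated. The lower bounds use unstable modes, so it remains open whether the dependence on $K$ can be improved when every greedy mode is Hurwitz.

\appendix
\section{Realization of Piecewise Linear Residuals}
The examples and the lower bounds rely on the following construction.

\begin{lemma}\label{lem:real}
Let $N(\theta)=\sum_{i=1}^nu_i\max_{a\in\calA}v_{i,a}^\top\theta$, where $u_i,v_{i,a}\in\R^m$, and let $\gamma\in(0,1)$. There are a finite MDP with action set $\calA$, features of norm at most one, a sampling distribution with full support, and $\lambda>0$ such that
\[
\Sigma=\lambda I,\qquad g(\theta)=b+\lambda\big(N(\theta)-\theta\big).
\]
The reward can be chosen to give any $b$. For fixed $u_i$, one value of $\lambda$ serves for all $v_{i,a}$ in a bounded set.
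\end{lemma}

\begin{proof}
Put $h:=1+\sum_i\|u_i\|_2^2$, and choose $\epsilon>0$ so small that
\[
E:=hI-\sum_iu_iu_i^\top-\epsilon(h/\gamma)^2\sum_{i,a}v_{i,a}v_{i,a}^\top\succeq0 .
\]
Let $f_1,\ldots,f_m$ be the columns of $E^{1/2}$. For a scale $\delta>0$, use the following states, with deterministic transitions.
\[
\begin{array}{c|c|c|c}
\text{state}&\text{feature of action }a&\text{next state}&\text{weight of each action}\\\hline
s_i\ (i\le n)&\delta u_i&t_i&1/|\calA|\\
t_i\ (i\le n)&\delta h\,v_{i,a}/\gamma&o&\epsilon\\
q_l\ (l\le m)&\delta f_l&o&1/|\calA|\\
o&0&o&1/|\calA|
\end{array}
\]
Choose $\delta$ so that all features have norm at most one. Obtain $d$ by dividing the weights by their sum $T$. Then
\[
\Sigma=\frac{\delta^2h}{T}I,\qquad \gamma\Phi^\top DPV_\theta=\frac{\delta^2h}{T}N(\theta),
\]
so $\lambda=\delta^2h/T$ works. Since $\Sigma$ is nonsingular, $\Phi$ has full column rank and every $b$ is attainable. Both $\epsilon$ and $\delta$ can be chosen uniformly for bounded $v_{i,a}$.
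\end{proof}

\begin{thebibliography}{99}\small
\bibitem{allenzhu} Z.~Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.
\bibitem{asadi} K.~Asadi, R.~Fakoor, O.~Gottesman, T.~Kim, M.~L. Littman, and A.~J. Smola. Faster deep reinforcement learning with slower online network. \emph{NeurIPS}, 2022.
\bibitem{baird} L.~Baird. Residual algorithms: Reinforcement learning with function approximation. \emph{ICML}, 1995.
\bibitem{carmona} V.~Carmona, E.~Freire, E.~Ponce, and F.~Torres. The continuous matching of two stable linear systems can be unstable. \emph{Discrete and Continuous Dynamical Systems}, 16(3):689--703, 2006.
\bibitem{zap} S.~Chen, A.~M. Devraj, F.~Lu, A.~Bu\v{s}i\'c, and S.~Meyn. Zap Q-learning with nonlinear function approximation. \emph{NeurIPS}, 2020. arXiv:1910.05405.
\bibitem{chen23} Z.~Chen, J.-P. Clarke, and S.~T. Maguluri. Target network and truncation overcome the deadly triad in Q-learning. \emph{SIAM Journal on Mathematics of Data Science}, 5(4), 2023.
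\bibitem{chen22} Z.~Chen, S.~Zhang, T.~T. Doan, J.-P. Clarke, and S.~T. Maguluri. Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning. \emph{Automatica}, 146, 2022.
\bibitem{driscoll} T.~A. Driscoll, K.-C. Toh, and L.~N. Trefethen. From potential theory to matrix iterations in six steps. \emph{SIAM Review}, 40(3):547--578, 1998.
\bibitem{gt} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, second edition, 1983.
\bibitem{washout} M.~A. Hassouneh, H.-C. Lee, and E.~H. Abed. Washout filters in feedback control: Benefits, limitations and extensions. \emph{American Control Conference}, 2004.
\bibitem{jungers} R.~Jungers. \emph{The Joint Spectral Radius: Theory and Applications}. Springer, 2009.
\bibitem{kaplanis} C.~Kaplanis, M.~Shanahan, and C.~Clopath. Continual reinforcement learning with complex synapses. \emph{ICML}, 2018.
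\bibitem{kojima} M.~Kojima and R.~Saigal. A study of $PC^1$ homeomorphisms on subdivided polyhedrons. \emph{SIAM Journal on Mathematical Analysis}, 10(6), 1979.
\bibitem{kokotovic} P.~Kokotovi\'c, H.~K. Khalil, and J.~O'Reilly. \emph{Singular Perturbation Methods in Control: Analysis and Design}. Academic Press, 1986.
\bibitem{leetarget} D.~Lee. Target updates may stabilize linear Q-learning: Periodic and soft dynamics. arXiv:2606.02645, 2026.
\bibitem{leegeo} D.~Lee. Geometrically averaged hard target updates for linear Q-learning. arXiv:2606.10835, 2026.
\bibitem{leelim} D.~Lee and H.-D. Lim. A switching system theory of Q-learning with linear function approximation. arXiv:2605.11021, 2026.
\bibitem{regq} H.-D. Lim and D.~Lee. Regularized Q-learning. \emph{NeurIPS}, 2024.
\bibitem{limlee} H.-D. Lim and D.~Lee. Understanding the theoretical properties of projected Bellman equation, linear Q-learning, and approximate value iteration. arXiv:2504.10865, 2025.
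\bibitem{maei} H.~R. Maei, C.~Szepesv\'ari, S.~Bhatnagar, and R.~S. Sutton. Toward off-policy learning control with function approximation. \emph{ICML}, 2010.
\bibitem{matignon} D.~Matignon. Stability results for fractional differential equations with applications to control processing. \emph{Computational Engineering in Systems Applications}, 1996.
\bibitem{mehta} P.~Mehta and S.~Meyn. Optimistic training and convergence of Q-learning. arXiv:2602.06146, 2026.
\bibitem{melo} F.~S. Melo, S.~P. Meyn, and M.~I. Ribeiro. An analysis of reinforcement learning with function approximation. \emph{ICML}, 2008.
\bibitem{perdomo} J.~C. Perdomo, A.~Krishnamurthy, P.~Bartlett, and S.~Kakade. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236, 2022.
\bibitem{pethick} T.~Pethick, W.~Xie, and V.~Cevher. Stable nonconvex-nonconcave training via linear interpolation. \emph{NeurIPS}, 2023.
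\bibitem{piche} A.~Pich\'e et al. Bridging the gap between target networks and functional regularization. \emph{Transactions on Machine Learning Research}, 2023.
\bibitem{watkins} C.~J. C.~H. Watkins and P.~Dayan. Q-learning. \emph{Machine Learning}, 8:279--292, 1992.
\bibitem{zhang} S.~Zhang, H.~Yao, and S.~Whiteson. Breaking the deadly triad with a target network. \emph{ICML}, 2021.
\end{thebibliography}

\end{document}
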